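# The Error Exponent of Conservative Identification for Language Classes Extended by Prefix Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakatsuki, Tomita and Yamada extend a language class $\mathcal L$ by a class $\mathcal X$ of codes, and identify the extension from positive data by maintaining the coarsest code for the examples. For strict prefix codes, their bound on implicit errors of prediction is linear in the length $l$ of the longest example. We determine how this bound changes for other codes. Let $\mathcal L$ be the restricted strictly regular languages or the $k$-definite languages, and fix $k$ and a bound $m\ge2$ on the number of codewords. Whenever $\mathcal X$ satisfies their condition on coarsest codes, their algorithm makes $O(l^{m-1})$ errors. We construct binary prefix codes satisfying this condition on which every conservative algorithm conjecturing coded $k$-reversible languages makes $\Omega(l^{m-1})$ errors. For all prefix codes with at most $m$ words, where coarsest codes need not exist, we give a conservative algorithm with $l^{m-1+o(1)}$ errors. When $m$ and the alphabet grow, exponentially many errors can be forced on every algorithm, conservative or not.

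## 1 Introduction

Gold's model of identification in the limit [4] places no bound on how often a learner may be wrong. Angluin [1] studied this model for positive data and introduced *conservative* learners, which keep a conjecture until an example contradicts it. She later showed that the $k$-reversible languages can be identified with polynomial update time [2]. Since a learner can make its updates fast by postponing work, Pitt [9] proposed to count its *implicit errors of prediction* as well. Yokomori [12] allowed this count to depend on the length $l$ of the longest example, and obtained a bound linear in $l$ for strictly deterministic automata.

Such an automaton accepts the image of a simple base language under an unknown code whose words begin with distinct letters, a *strict prefix code*. Kobayashi and Yokomori [6] studied the identifiability of more general homomorphic images. Wakatsuki, Tomita and Yamada [10] gave a unified algorithm for the class $\mathcal C(\mathcal L,\mathcal X)$ of images of languages in $\mathcal L$ under codes in $\mathcal X$, assuming that samples have coarsest codes in $\mathcal X$. Their error bounds, for strict prefix and strict suffix codes, are again linear in $l$. They left the efficiency of identification under more general codes open. In combinatorics on words, Néraud [8] proved that deciding whether a set can be factorized over few words is NP-hard, and Castiglione, Fici and Restivo [3] studied the maximal submonoids with a given number of generators. We know of no earlier determination of the error exponent in terms of the number of codewords.

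In this paper we show that, for codes with at most $m$ words and the base classes for which [10] proves polynomial bounds, the worst case of the unified algorithm is $\Theta(l^{m-1})$ errors. No conservative algorithm improves on this, even if it may conjecture $k$-reversible languages under arbitrarily large codes (Theorems 2 and 3). The reason is that the longest ascending chain of free submonoids with at most $m$ generators of length at most $l$ has length $\Theta(l^{m-1})$ (Theorem 1). For prefix codes we then remove the assumption on coarsest codes and retain the exponent $m-1$ (Theorem 4). Finally, we prove a lower bound exponential in $m$ for unrestricted algorithms over growing alphabets (Theorem 5), and show that the bound for fixed $m$ does need a restriction such as conservativeness.

Forcing errors along a chain of languages is a classical method [1, 4], and our convergence proof is in the style of Wright's finite elasticity argument [11]. Our contributions are the chains, the matching bound on their length, and a count of the prefix codes that can factorize a sample.

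## 2 Definitions

### 2.1 Basic Definitions and Notation

A *code* is a finite set $X\subseteq\Sigma^+$ such that each word of $X^*$ has exactly one factorization over $X$. We say that $X$ *factorizes* $S$ if $S\subseteq X^*$. A codeword is *used* by $S$ if it occurs in the factorization of a member of $S$. In a *prefix code* no codeword is a prefix of another. Let $\mathcal U$ be the class of all codes, and $\mathcal P_m$ the class of prefix codes with at most $m$ words.

We use three standard facts [7]. Two nonempty words commute iff they are powers of the same primitive word. The $|u|$ rotations of a primitive word $u$ are distinct. If $q$ is the least period of a word, its prefix of length $q$ is primitive.

The class $\mathcal C(\mathcal L,\mathcal X)$ consists of the languages $\varphi(L)$, where $L\in\mathcal L$ and the morphism $\varphi$ maps the letters occurring in $L$ bijectively onto a member of $\mathcal X$. In [10] these letters are taken from $\Sigma$, which can always be arranged by adding unused letters to $\Sigma$.

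**Definition 1.** Automata are deterministic and may be partial.

1. $\mathcal{RSR}$, the *restricted strictly regular* class, consists of the languages of automata in which each letter labels at most one transition.
2. $\mathcal{DR}_k$ ($k\ge1$), the *$k$-definite* class, consists of the languages of automata in which all paths with the same label of length $k$ end in the same state.
3. $\mathcal{R}ev_k$ ($k\ge0$), the *$k$-reversible* class, consists of the regular languages $L$ such that $u_1vw,u_2vw\in L$ and $|v|=k$ imply $(u_1v)^{-1}L=(u_2v)^{-1}L$. This is Angluin's characterization [2]. □

For $k\ge1$ we have $\mathcal{RSR}\subseteq\mathcal{DR}_k\subseteq\mathcal{R}ev_k$. Each class contains $\Delta^*$ for every alphabet $\Delta$.

We call $\mathcal{RSR}$ and $\mathcal{DR}_k$ the *base classes*. Their defining properties survive the deletion of transitions. A $k$-definite automaton over $m$ letters has at most $1+m+\dots+m^k$ reachable states. Hence a base class has only a finite number $\kappa$ of languages over a given $m$-letter alphabet. Except in Theorem 5, $m\ge2$ and $k$ are constants, and so is $\kappa$. We assume $l\ge2$.

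### 2.2 Identification and Implicit Errors of Prediction

An algorithm reads examples $w_1,w_2,\dots$. After reading $S_i=\{w_1,\dots,w_i\}$, it outputs a representation of a language $H_i$. It *identifies* $K$ if, on every enumeration of $K$ with repetitions allowed, its outputs converge to a representation of $K$. It makes an *implicit error*, or simply an *error*, when $w_{i+1}\notin H_i$. It is *consistent* if always $S_i\subseteq H_i$, and *conservative* if it changes its output only after an error.

Our error bounds concern finite sequences of examples of length at most $l$ from a target language. Polynomial time identification in Yokomori's sense [12] requires polynomial update time, and a number of errors polynomial in $l$ and the size of the target.

**Lemma 1** (Angluin [1]). If a conservative algorithm identifies $K$ and $S_i\subseteq K$, then $H_i$ is not a proper superset of $K$.

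*Proof:* Otherwise, continue with an enumeration of $K$. The algorithm never abandons $H_i$. □

A code $X\in\mathcal X$ that factorizes $S$ is *coarsest* for $S$ if every code in $\mathcal X$ that factorizes $S$ also factorizes $X$. There is at most one such code [10, Lemma 2].

**Definition 2.** A class $\mathcal X$ of codes satisfies the *coarsest code condition* if every nonempty $S\subseteq X^+$ with $X\in\mathcal X$ has a coarsest code, this code is computable for finite $S$, and the coarsest codes for $S_1,S_2,\dots$ converge to it on every enumeration of $S$. □

This is Condition 2 of [10], in the form used by their algorithm. That *unified algorithm* decodes $S_i$ by its coarsest code and passes the result to a learner for $\mathcal L$. It is consistent and conservative. It identifies $\mathcal C(\mathcal L,\mathcal X)$ whenever $\mathcal L$ is a base class and $\mathcal X$ satisfies the condition [10, Theorem 1 and Lemma 5].

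## 3 Ascending Chains of Codes

We first build codes that behave like a counter with $m-1$ digits. Lowering one digit makes the codewords for all later digits redundant, so those digits can be reset.

**Definition 3.** An *index* is a sequence $t=(t_1,\dots,t_j)$ of nonnegative integers, with $0\le j\le m-1$, such that $t_h>t_1$ for $2\le h\le j$. Put
$$x(t_1,\dots,t_h)=ba^{t_1}\,ba^{t_2}\cdots ba^{t_h}\,a,\qquad X_t=\{a\}\cup\{x(t_1,\dots,t_h)\mid 1\le h\le j\}.$$
Let $\mathcal Y_m$ be the class of all $X_t$. Let $\prec$ be the lexicographic order on indices, with missing entries read as $\infty$. □

The order $\prec$ is a well-order. Each $X_t$ belongs to $\mathcal P_m$, because the last letter of $x(t_1,\dots,t_h)$ is $a$, while the longer codewords have $b$ in that position.

**Lemma 2.** If $s\prec t$, then $X_t^*\subsetneq X_s^*$.

*Proof:* Let $i$ be the first position where $s$ and $t$ differ. The words $a$ and $x(t_1,\dots,t_h)$ with $h<i$ belong to both codes. Any other word of $X_t$ has $h\ge i$ and can be written as
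$$x(t_1,\dots,t_h)=x(s_1,\dots,s_i)\;a^{t_i-s_i-1}\,(ba^{t_{i+1}})\cdots(ba^{t_h})\,a .$$
The exponents $t_{i+1},\dots,t_h$ exceed $t_1$, and $t_1\ge s_1$. So each parenthesized factor lies in $x(s_1)a^*$, and $X_t\subseteq X_s^*$.

The word $x(s_1,\dots,s_i)$ has no prefix in $X_t$. Indeed, the shared words are not its prefixes because $X_s$ is a prefix code, and the others are too long. Hence the inclusion is strict. □

**Lemma 3.** The class $\mathcal Y_m$ satisfies the coarsest code condition, and coarsest codes of finite sets can be computed in polynomial time.

*Proof:* Suppose that $X_t$ factorizes a set $S$ of words of length at most $l$. If $t_h\ge l$, the codewords for positions $h,h+1,\dots$ are unused. Deleting these entries gives a larger index whose code still factorizes $S$. Hence there is a largest index whose code factorizes $S$, and it is among the at most $(l+1)^{m-1}$ indices with entries below $l$. We find it by trying them all. Its code is coarsest by Lemma 2.

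Along an enumeration of an arbitrary $S$, these largest indices never increase, so they stabilize at some $t$. Then $X_t$ factorizes $S$, and every $X_s$ that factorizes $S$ has $s\preceq t$. Thus $X_t$ is coarsest for $S$. □

The next lemma applies to arbitrary codes over any alphabet.

**Lemma 4.** Let $U_1,\dots,U_N$ be nonempty codes, each with at most $m$ words of length at most $l$. If $U_1^*\subsetneq\dots\subsetneq U_N^*$, then $N\le4l^{m-1}$.

*Proof:* List the words of $U_1$, then those of $U_2$, and so on, as $v_1,v_2,\dots$. Let the listing of $U_i$ end at position $n_i$. For $j\le n_i$, let $Z_i(j)$ be the set of words of $U_i$ used by $\{v_1,\dots,v_j\}$, and put $D_i(j)=Z_i(j)\setminus Z_i(j-1)$. The nonempty sets $D_i(j)$ partition $U_i$.

Give a set $D$ the *weight* $\sum_{x\in D}(|x|-1)$. The *signature* of $U_i$ is the list of weights of the nonempty sets $D_i(j)$, in order. It has between $1$ and $m$ entries. Each entry lies in $\{0,\dots,l-1\}$, since all words of $D_i(j)$ occur in one factorization of $v_j$.

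*The signatures are distinct.* Let $i<i'$. If $D_i(j)=D_{i'}(j)$ for all $j\le n_i$, then $U_i\subsetneq U_{i'}$, and the second signature is longer. Otherwise take the first $j$ where the sets differ, and put $Z=Z_i(j-1)=Z_{i'}(j-1)$. Each of $D_i(j)$ and $D_{i'}(j)$ is empty iff $v_j\in Z^*$, so both are nonempty.

The $U_{i'}$-factorization of $v_j$ arises from its $U_i$-factorization by splitting the factors, and words of $Z$ are not split. Thus every word of $D_{i'}(j)$ is a piece of a word of $D_i(j)$. If $x$ splits into $f$ pieces, their weights sum to $|x|-f$. Some $x$ has $f\ge2$, since the two sets differ. Hence $D_{i'}(j)$ has smaller weight than $D_i(j)$, and the signatures differ in this entry.

*At most $2l^{m-1}$ signatures have $m$ entries.* For such a signature every nonempty $D_i(j)$ is a singleton. In particular, $v_1$ is a power of some $u\in U_i$. Let $v_j$ be the first listed word that does not commute with $v_1$. The position $j$ does not depend on $i$, and $j\le n_i$ because distinct codewords do not commute. Each earlier word has a power in $u^+$, and so lies in $u^+$ by unique factorization. Therefore $Z_i(j)=\{u,x\}$ for some $x\ne u$, and the signature begins with $(|u|-1,|x|-1)$.

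Let $u',x'$ be the corresponding words for a later signature with $m$ entries. Then $u$ is a power of $u'$, and $x\in\{u',x'\}^*$. Also $x$ is not a power of $u'$, since it does not commute with $u$. Hence $|u'|\le|u|$ and $|x'|\le|x|$. So the first two entries take fewer than $2l$ values together, and the remaining entries take at most $l^{m-2}$.

There are at most $l+\dots+l^{m-1}\le2l^{m-1}$ shorter signatures. This proves the bound. □

For $g\ge1$, consider the indices of length $m-1$ with $0\le t_1<g$ and $g\le t_h<2g$ for $h\ge2$. There are $g^{m-1}$ of them, and their codewords have length at most $2gm$. Lemmas 2 and 4 now give the following.

**Theorem 1.** Let $|\Sigma|\ge2$. The longest strictly ascending chain of submonoids of $\Sigma^*$ generated by nonempty codes with at most $m$ words of length at most $l$ has between $\lfloor l/(2m)\rfloor^{m-1}$ and $4l^{m-1}$ members. □

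To turn a chain into errors, we need short examples that expose a wrong conjecture.

**Lemma 5.** Let $H\in\mathcal C(\mathcal{R}ev_k,\mathcal U)$, and let $X$ be a code. If $H$ contains all products of at most $k+1$ words of $X$, including the empty product, then $X^*\subseteq H$.

*Proof:* Write $H=\varphi(R)$ with $\varphi$ injective and $R\in\mathcal{R}ev_k$. Each $x\in X$ has a unique preimage $\hat x$, which is nonempty. A product $x_1\cdots x_n$ lies in $H$ iff $\hat x_1\cdots\hat x_n\in R$.

We use induction on $n$. Let $n\ge k+2$ and $y=\hat x_2\cdots\hat x_{k+1}$. Both $y$ and $\hat x_1y$ belong to $R$, and $|y|\ge k$. Hence $y^{-1}R=(\hat x_1y)^{-1}R$. Since $\hat x_2\cdots\hat x_n\in R$ by induction, also $\hat x_1\cdots\hat x_n\in R$. □

Put $g=\lfloor l/(2m(k+1))\rfloor$ and assume $g\ge1$. Let $K_1\subsetneq\dots\subsetneq K_N$, with $N=g^{m-1}$, be the chain constructed before Theorem 1. Consider a conservative algorithm that identifies these languages and whose conjectures lie in $\mathcal C(\mathcal{R}ev_k,\mathcal U)$.

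Present the word $a$ first. Suppose that all examples so far lie in $K_j$, where $j<N$. By Lemma 1 the current conjecture does not contain $K_{j+1}$. By Lemma 5 it omits a product of at most $k+1$ codewords of $K_{j+1}$. This product has length at most $l$. Presenting it forces an error and keeps all examples in $K_{j+1}$. Repeating this step proves the next theorem.

**Theorem 2.** Suppose that a conservative algorithm identifies $X^*$ for every $X\in\mathcal Y_m$, and that its conjectures lie in $\mathcal C(\mathcal{R}ev_k,\mathcal U)$. Whatever its running time, it can be forced to make at least
$$\left\lfloor \frac{l}{2m(k+1)}\right\rfloor^{m-1}-1$$
errors on binary examples of length at most $l$ from one of these languages. □

We now bound the errors of the unified algorithm for any class of codes with at most $m$ words that satisfies the coarsest code condition. Its code is empty until a nonempty example arrives. From then on, let $X_i$ be the coarsest code for $S_i$, and let $U_i$ be the set of its words used by $S_i$. These words have length at most $l$.

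Since $X_{i+1}$ factorizes $X_i$, unique factorization gives $U_i\subseteq U_{i+1}^*$. If $X_{i+1}\ne X_i$, then $w_{i+1}\notin X_i^*$, and so $U_i^*\subsetneq U_{i+1}^*$. By Lemma 4 the algorithm uses at most $4l^{m-1}+1$ codes. Each code supports at most $\kappa$ conjectured languages. By consistency, a language refuted by an error is never conjectured again. Together with Lemma 3 and Theorem 2, this gives the following.

**Theorem 3.** Let $\mathcal L$ be a base class, and let $\mathcal X$ be a class of codes with at most $m$ words that satisfies the coarsest code condition. The unified algorithm makes at most $\kappa(4l^{m-1}+1)$ errors on $\mathcal C(\mathcal L,\mathcal X)$. For $\mathcal X=\mathcal Y_m$ its worst case is $\Theta(l^{m-1})$, which is optimal among conservative algorithms with conjectures in $\mathcal C(\mathcal{R}ev_k,\mathcal U)$. □

## 4 Identification Algorithm for All Prefix Codes

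The class $\mathcal P_m$ need not satisfy the coarsest code condition. For example, $\{abc,dc,bab\}^*\cap\{ab,cb,cd\}^*$ is not finitely generated [3, Example 7], so this set has no coarsest code in $\mathcal P_3$. Successive conjectures then need not form a chain, and Lemma 4 does not apply. We shall instead count all codes that could ever be conjectured.

Let $\mathcal L$ be a base class. Say that $X\in\mathcal P_m$ *fits* $S$ if $X$ factorizes $S$ and $S$ uses every word of $X$.

**Identification Algorithm $\mathcal B$**
**Input:** an enumeration $w_1,w_2,\dots$ of a language in $\mathcal C(\mathcal L,\mathcal P_m)$
**Output:** a sequence of conjectures in $\mathcal C(\mathcal L,\mathcal P_m)$
**Procedure**

```
H := the empty language
for i := 1, 2, ... do
  read w_i
  if w_i is not in H then
    list the codes that fit S_i
    list the images of base languages under these codes that contain S_i
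    H := a listed language that is minimal under inclusion
  output H
```

The analysis uses the following tree.

**Definition 4.** The *code tree* of a finite or infinite sequence of examples has root $\emptyset$. A node $Z$ is a leaf if $|Z|=m$ or $Z$ factorizes all examples. Otherwise, take the first example outside $Z^*$ and remove its longest prefix in $Z^*$, leaving a nonempty word $w_Z$. The children of $Z$ are the prefix codes $Z\cup\{p\}$ in which $p$ is a nonempty prefix of $w_Z$. □

Note that $p\notin Z$, because the longest prefix in $Z^*$ was removed.

### 4.1 Correctness of the Identification Algorithm

**Lemma 6.** Every code $X$ that fits some $S_i$ occurs in the code tree. If $X\ne\emptyset$, it occurs with a parent $Z$ such that $w_Z\in X^*$.

*Proof:* Suppose that a node $Z$ is a proper subset of $X$. Since $S_i$ uses all of $X$, we have $S_i\not\subseteq Z^*$. So the first example outside $Z^*$ belongs to $S_i$, and hence to $X^*$. As $X$ is a prefix code, $w_Z\in X^*$. The first factor $p$ of $w_Z$ gives a child $Z\cup\{p\}\subseteq X$. Starting at the root and repeating this step, we reach $X$. □

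Every language $K\in\mathcal C(\mathcal L,\mathcal P_m)$ containing $S_i$ contains a language in the list for $S_i$. To obtain one, delete from an automaton for $K$ the transitions whose codewords are not used by $S_i$. In particular, the list is never empty.

Even for an infinite sequence, the code tree is finitely branching and has depth at most $m$, so it is finite. By Lemma 6, only finitely many languages are ever listed. A refuted language is never listed again, so $\mathcal B$ converges to a language $H$ containing the target $K$. When $H$ was chosen, some listed $K'$ satisfied $K'\subseteq K\subseteq H$. Minimality gives $H=K$. Thus $\mathcal B$ identifies the class, and it is consistent and conservative by construction.

### 4.2 Time Analysis of the Identification Algorithm

**[Time for Updating a Conjecture]** A node is determined by the lengths of the words added along its path from the root. Hence there are at most $l^j$ nodes at depth $j$, and the list has $O(l^m)$ members. Each member has a deterministic automaton with $O(l)$ states, obtained by replacing the transitions leaving each state by the trie of their codewords. The list and all inclusions within it can therefore be computed in polynomial time.

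**[The Number of Implicit Errors]** The size of the tree gives only $O(l^m)$ errors. To save a factor of nearly $l$, we show that the last codeword has few possible values unless some earlier codeword is short. Let $\tau(l)$ be the largest number of divisors of a positive integer at most $l$. Then $\tau(l)=l^{o(1)}$ [5, Theorem 315].

**Lemma 7.** Let $Z$ be a prefix code with at most $m-1$ words, all of length at least $\lambda$, where $1\le\lambda\le l$. Let $|w|\le l$. There are at most $4m^2\tau(l)\,l/\lambda$ nonempty prefixes $p\notin Z$ of $w$ such that $Z\cup\{p\}$ is a prefix code that factorizes $w$.

*Proof:* We construct a set $G\subseteq\{1,\dots,l\}$ with at most $4m^2l/\lambda$ members, independent of $p$, such that $|p|$ divides a member of $G$. This suffices, since $p$ is determined by its length. Numbers outside $\{1,\dots,l\}$ arising below are discarded. Positions start at $0$, and $w[i,j)$ is the factor occupying positions $i,\dots,j-1$.

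The factorization of $w$ begins with one or more copies of $p$. We put $|w|$ into $G$ to cover the case where nothing follows them. Otherwise they are followed by some $z\in Z$, at a position $n$ that is a multiple of $|p|$. We treat each $z$ separately. Let $q$ be its least period and $u$ its prefix of length $q$. Distinct occurrences of $z$ are at least $q$ apart.

If $q>\lambda/2$, then $z$ has at most $2l/\lambda$ occurrences, and we put their positions into $G$.

Suppose that $q\le\lambda/2$. Each occurrence of $z$ extends to a maximal interval of $w$ with period $q$, which we call a *run*. Runs have length at least $\lambda\ge2q$, and distinct runs overlap in fewer than $q$ positions. Removing the last $q$ positions of each run makes them disjoint and leaves at least half of each. So their total length is at most $2l$, and there are at most $2l/\lambda$ of them.

Fix a run $[\alpha,\beta)$, and consider those $p$ whose occurrence of $z$ at $n$ lies in it. At most two occurrences of $z$ in the run start before $\alpha+2q$. We put their positions into $G$, and may now assume $n\ge\alpha+2q$.

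Then $uu$ is a suffix of $w[0,n)$, which is a power of $p$. If $|p|<q$, then $u$ would occur in $uu$ at position $|p|$, contrary to its primitivity. Hence $|p|\ge q$, and **$p$ ends with $u$**.

Let $e$ be the last boundary of the factorization with $e\le\beta$, so that $e\ge n+|z|$. Let $A$ be the total length of the factors from $Z$ between $n$ and $e$. All other factors before $e$ equal $p$. Therefore $e-A$ is a positive multiple of $|p|$. We bound the numbers of values of $e$ and $A$ as $p$ varies.

*(1) There are at most $2m$ values of $e$.*

Suppose first that $e>\beta-q$. The factor ending at $e$ lies in the run. Its last $q$ letters form either $u$ or a suffix of a word of $Z$, which gives at most $m$ possibilities. Since the rotations of $u$ are distinct, each possibility determines $e$ modulo $q$, and hence determines $e$.

Suppose next that $e\le\beta-q$. The factor $y$ starting at $e$ extends beyond $\beta$. By maximality of the run, $\beta-e$ is the length of the longest prefix of $y$ with period $q$, and this prefix is proper. Each $y\in Z$ gives one value. If $y=p$, this prefix is also the longest prefix of $w$ with period $q$, so it does not depend on $p$. Again there are at most $m$ values.

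*(2) There are at most $(\beta-\alpha)/\lambda$ values of $A$.*

Factorize the infinite word $uuu\cdots$ from the left over $Z$ for as long as possible. As $Z$ is a prefix code, this gives a unique sequence $z_1=z,z_2,\dots$, which does not depend on $p$.

The word $w[n,\beta)$ is a prefix of $uuu\cdots$. The same holds for the rest of the run after any factor $p$ between $n$ and $e$, because $p$ ends with $u$. Hence each maximal block of factors from $Z$ between $n$ and $e$ has the form $z_1,\dots,z_h$.

If such a block is followed by a factor $p$ before $e$, then $z_1\cdots z_hp$ is a prefix of $uuu\cdots$. In that case $z_{h+1}$ does not exist, for otherwise one of $z_{h+1}$ and $p$ would be a prefix of the other. Consequently the factors from $Z$ between $n$ and $e$ form an initial segment of one fixed sequence: $z_1,z_2,\dots$ if this is infinite, and its periodic repetition otherwise. Each term has length at least $\lambda$, and $0<A\le\beta-\alpha$. This proves (2).

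We put the at most $2m(\beta-\alpha)/\lambda$ values of $e-A$ into $G$. Summing over runs, each $z$ contributes at most $(4m+4)l/\lambda$ numbers. Therefore
$$|G|\le1+(m-1)(4m+4)\,l/\lambda\le4m^2l/\lambda .\qquad\square$$

**Lemma 8.** For any sequence of examples of length at most $l$, the number of codes in $\mathcal P_m$ that fit at least one $S_i$ is at most
$$2l^{m-1}+4m^3\,\tau(l)\,(1+\ln l)\,l^{m-1}.$$

*Proof:* By Lemma 6, it suffices to count these codes in the code tree. There are at most $2l^{m-1}$ nodes of depth below $m$. At depth $m-1$, at most $(m-1)l^{m-2}$ nodes $Z$ have a shortest word of length exactly $\lambda$. By Lemma 7, each has at most $4m^2\tau(l)l/\lambda$ children that factorize $w_Z$. By Lemma 6 these children include all fitting codes with $m$ words. Summing over $\lambda=1,\dots,l$ gives the bound. □

Each error of $\mathcal B$ refutes a different language, and each fitting code supports at most $\kappa$ languages. Since $\mathcal Y_m\subseteq\mathcal P_m$, Theorem 2 supplies the lower bound in the next theorem.

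**Theorem 4.** Fix a base class $\mathcal L$ and $m\ge2$. The class $\mathcal C(\mathcal L,\mathcal P_m)$ is identified by a consistent and conservative algorithm with polynomial update time and $O(l^{m-1}\tau(l)\log l)=l^{m-1+o(1)}$ errors. If $|\Sigma|\ge2$, every conservative algorithm that identifies this class with conjectures in the class makes $\Omega(l^{m-1})$ errors in the worst case. □

## 5 Examples for Unrestricted Algorithms

The polynomial bounds of [10] allow the alphabet and the number of codewords to grow. We show that such bounds fail for prefix codes under any algorithm, even when coarsest codes exist and are easy to compute. For this purpose we realize a counter with finite languages.

Take the letters $b$ and $0_j,1_j$ for $1\le j\le n$. Regard the words of $V=\{0_1,1_1\}\cdots\{0_n,1_n\}$ as the binary numerals $0,\dots,2^n-1$. For $d=d_1\cdots d_n\in V$, put
$$F_d=V\cup\{bv\mid v\in V,\ v<d\},$$
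$$Q_d=\{0_j,1_j\mid 1\le j\le n\}\cup\{b\,d_1\cdots d_{j-1}0_j\mid d_j=1_j\}.$$
Each $Q_d$ is a prefix code with at most $3n$ words. Let $\mathcal Q_n=\{Q_d\mid d\in V\}$.

**Lemma 9.** The class $\mathcal Q_n$ satisfies the coarsest code condition, and coarsest codes are computable in time polynomial in $n$ and the sample size. Moreover, $F_d\in\mathcal C(\mathcal{RSR}\cap\mathcal{R}ev_0,\mathcal Q_n)$ for every $d$.

*Proof:* Let $d<d'$ first differ at position $j$. Every word of $Q_d$ either belongs to $Q_{d'}$, or consists of $b\,d_1\cdots d_{j-1}0_j\in Q_{d'}$ followed by one-letter codewords. Hence $Q_d\subseteq Q_{d'}^*$. The coarsest code for $S$ is thus given by the least $d$ with $S\subseteq Q_d^*$, which binary search finds. Convergence follows because the chain is finite.

For the second claim, take states $0,\dots,n$, with initial state $0$ and sole final state $n$. Let $0_j$ and $1_j$ lead from $j-1$ to $j$. When $d_j=1_j$, let the codeword $b\,d_1\cdots d_{j-1}0_j$ lead from $0$ to $j$. This automaton accepts $F_d$. Every codeword is used and labels exactly one transition. With codewords read as letters, the automaton is deterministic in both directions and has one final state, so its language lies in $\mathcal{RSR}\cap\mathcal{R}ev_0$. □

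Suppose that an algorithm identifies all $F_d$. Present the words of $F_0$ repeatedly until it conjectures $F_0$, as it eventually must. The one new word of $F_1$ then forces an error. Now present $F_1$ repeatedly until it is conjectured, and continue in the same way. This proves the next theorem.

**Theorem 5.** Let $\mathcal L$ be $\mathcal{RSR}$, $\mathcal{DR}_k$ or $\mathcal{R}ev_k$. Every algorithm that identifies $\mathcal C(\mathcal L,\mathcal Q_n)$, with any conjectures and running time, can be forced to make $2^n-1$ errors. The examples have length at most $n+1$, and the target has a description of $O(n^2)$ symbols. Hence no error bound polynomial in Yokomori's sense holds uniformly in $n$. □

The introduction of [10] asks whether $k$-reversible languages under general codes can be identified in polynomial time in this sense. Theorem 5 gives a negative answer that already holds for the simplest base class. For $\mathcal{R}ev_k$ there is also an elementary obstacle unrelated to codes, for which we claim no novelty. The finite languages $\{vv^R\mid v\in T\}$, where $T\subseteq\{a,b\}^n$ and $v^R$ is the reversal of $v$, are $0$-reversible and form chains of length $2^n$ below $\{a,b\}^*$. This is why our upper bounds concern only the base classes.

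Finally, conservativeness cannot simply be omitted from Theorems 2 and 4. The proof is a delaying trick of the kind discussed by Pitt [9].

**Proposition 1.** Fix a base class $\mathcal L$ and $m\ge|\Sigma|$. If conservativeness is not required, $\mathcal C(\mathcal L,\mathcal P_m)$ can be identified with $\log_2l+O(1)$ errors.

*Proof:* Simulate $\mathcal B$, and let $r$ be the number of errors made so far by the new algorithm. Output the conjecture $H_i$ of $\mathcal B$ if $H_i=S_i$ or some example so far has length at least $2^r$. Otherwise output $\Sigma^*$, which causes no error.

The finite languages of the class have bounded cardinality, so the first case causes $O(1)$ errors. The second causes at most $\log_2l+1$. Every error is also an error of $\mathcal B$, so $r$ is bounded on each enumeration. For a finite target the first case eventually holds forever, and for an infinite target the second does. □

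## 6 Conclusions

For a fixed base class and codes with at most $m$ words, the worst case of the unified algorithm of [10] is $\Theta(l^{m-1})$ implicit errors. Binary prefix codes attain this bound against every conservative algorithm that conjectures coded $k$-reversible languages. Thus the linear dependence on $l$ known for strict codes already fails with three codewords. For prefix codes, the exponent $m-1$ remains exact without any assumption on coarsest codes.

We have not determined the exponent for the class of all codes with at most $m$ words, where neither the prefix property nor coarsest codes are available. Letting $p$ in Definition 4 range over all factors of the first example outside $Z^*$, and allowing all codes as nodes, gives a conservative algorithm with $O(l^{2m})$ errors. The lower bound of Theorem 2 is $\Omega(l^{m-1})$.
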